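# A Sharp Efficiency Bound for Envelope Regression with Surplus Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cook and Zhang (2015) showed that, in likelihood-based regression with normal predictors, the envelope estimator fitted at the true dimension $u$ is asymptotically at least as efficient as the standard estimator. We strengthen this result to every working dimension $u+k$, for regular models with normal predictors or, after a kurtosis adjustment, elliptical predictors with finite fourth moments. With the number $p$ of predictors fixed, we find the limit distribution and show that a positive fraction of the efficiency gain is kept in every direction whenever $u+k<p$. For fixed $k$, the best fraction that can be guaranteed over all such models converges to exactly $1/(k+1)^2$ as $p-u\to\infty$. This constant comes from an extremal problem for the semicircle law, which we solve. The same sharp bound holds for the gain in squared error in logistic regression with normal predictors when $p\to\infty$ and $p=o(n)$, provided that the material parameters and the distinct eigenvalues of the predictor covariance are fixed.

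**Key Words:** Generalized linear models; Krylov subspaces; Random matrices; Singular models.

## 1 Introduction

Envelope methods reduce the variance of an estimator by removing variation that is immaterial to the parameter of interest. We study them in the regression model

$$Y_i\mid X_i\sim g(\,\cdot\mid\alpha,\beta^TX_i),\qquad i=1,\dots,n, \tag{1.1}$$

where the pairs $(Y_i,X_i)$ are independent and identically distributed, $X_i\in\mathbb R^p$ has covariance matrix $\Sigma>0$, and $\alpha$ is a nuisance vector. The efficiency theory for this model assumes that the envelope is fitted at its true dimension. That dimension is rarely known, and choosing it too small causes bias, so it is natural to err on the large side. In this article we determine how much of the gain is then guaranteed to remain.

Section 1.1 describes the estimator and the main result, and Section 1.2 gives an example. Earlier work is discussed in Section 1.3, and Section 1.4 sets out the plan.

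### 1.1 Envelope regression

For a symmetric matrix $M$ and a vector $x$, the envelope $\mathcal E_M(x)$ is the smallest reducing subspace of $M$ that contains $x$. It equals the Krylov subspace $\operatorname{span}(x,Mx,M^2x,\dots)$. True values carry the subscript $t$. We set $u=\dim\mathcal E_{\Sigma_t}(\beta_t)$ and $m=p-u$, and assume $m\ge1$.

Let $C_n(\alpha,\beta)$ be the conditional log-likelihood from (1.1), and let $S$ be the sample covariance matrix of the predictors, with divisor $n$. The envelope estimator at working dimension $d$ is $\widehat\beta_d=\widehat B\widehat\eta$, where $(\widehat\alpha,\widehat\eta,\widehat B)$ is a global maximizer of

$$C_n(\alpha,B\eta)-\frac{n}{2\widehat\tau}\left\{\log\det(B^TSB)+\log\det(B^TS^{-1}B)\right\} \tag{1.2}$$

over $\alpha$, $\eta\in\mathbb R^d$ and semi-orthogonal $B\in\mathbb R^{p\times d}$. For normal predictors we take $\widehat\tau=1$, which gives estimator (3.4) of Cook and Zhang (2015). For elliptical predictors $\widehat\tau$ estimates a kurtosis factor defined in Section 2.1. The standard estimator is $\widehat\beta=\widehat\beta_p$.

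Proposition 4 of Cook and Zhang (2015) treats normal predictors and orthogonal parameters $\alpha$ and $\beta$. It states that $\widehat\beta_u$ is asymptotically normal and that

$$\Delta:=\operatorname{avar}(\sqrt n\widehat\beta)-\operatorname{avar}(\sqrt n\widehat\beta_u)\ge0.$$

We call $\Delta$ the envelope gain. Our main result is that, for regular models with normal or elliptical predictors,

$$\operatorname{avar}(\sqrt n\widehat\beta_{u+k})\le\operatorname{avar}(\sqrt n\widehat\beta)-\rho(k,m)\,\Delta. \tag{1.3}$$

Here $\rho(k,m)$ is positive for $k<m$ and depends on neither the model nor the parameter values. The best such constant converges to $1/(k+1)^2$ as $m\to\infty$ with $k$ fixed.

### 1.2 An illustration

Consider a normal linear regression with unit error variance. Let $\beta_t$ be a unit eigenvector of $\Sigma_t$ with eigenvalue $10$, and let all other eigenvalues be $0.1$, so that $u=1$. The table gives the asymptotic variance in any direction orthogonal to $\beta_t$, in the limit $m\to\infty$. The entries are computed from the results below.

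| Working dimension | $1$ | $2$ | $3$ | $4$ | $p$ |
|---|---|---|---|---|---|
| Asymptotic variance | 0.01 | 7.50 | 8.89 | 9.38 | 10 |
| Fraction of the gain kept | 1 | 1/4 | 1/9 | 1/16 | 0 |

Each surplus dimension adds one parameter, which suggests that it should cost about $1/m$ of the gain. Here the first one costs three quarters. Our bound says that, as $m\to\infty$, no covariance structure is worse than this one.

### 1.3 Overview of earlier work

Cook, Li and Chiaromonte (2010) introduced envelopes. Cook, Helland and Su (2013) developed predictor envelopes and their connection with Krylov subspaces. Efficiency results at the true dimension have since been obtained for elliptical linear models (Forzani and Su 2021) and quantile regression (Ding et al. 2021), among other settings. Zhu and Su (2020) and Kwon and Zou (2023) studied penalized envelope estimators in high dimensions.

The closest work concerns the unknown dimension. Zhang and Mai (2018) proved that criteria of BIC type select $u$ consistently when $p$ is fixed, although overselection is frequent in some of their simulations. Eck and Cook (2017) and Eck (2020) averaged estimators over working dimensions. Their theory rests on the weight of $\widehat\beta_{u+k}$, $k\ge1$, tending to zero, and does not describe the efficiency of that estimator. Jacobson and Zou (2022) found that predictor envelopes can have far more effective degrees of freedom than their dimension suggests, which agrees with Section 1.2. We know of no published sharp bound of the form (1.3). Liao et al. (2026) study overestimated dimensions in factor models.

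Several of our tools are classical. The limit of a constrained estimator is a projection onto a tangent cone (Chernoff 1954; Geyer 1994; Drton 2009). We identify that cone for envelope models and give an approximation that remains valid as $p$ grows. Rescaling a normal-theory criterion by a kurtosis factor is also standard (Tyler 1983).

The extremal problem of Section 3.2 is a quantitative relative of the Weyl–von Neumann theorem and of the trace-norm obstruction studied by Voiculescu (1979). We borrow the device of partitioning the spectrum from that theory. Our extremal example is patterned on the matrices of Cantero, Moral and Velázquez (2003).

### 1.4 Organization and notation

Section 2 gives the limit distribution for every $d\ge u$. Section 3 gives the sharp bound, and Section 4 lets $p$ grow with $n$. Section 5 discusses limitations. All proofs are in the Supplement.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the trace norm. Projections $P$ are orthogonal, and $Q=I-P$. The symbol $\operatorname{avar}$ denotes the covariance matrix of a limit distribution, normal or not. A GOE matrix is symmetric with independent centered normal entries on and above the diagonal, of variance $2$ on it and $1$ above it. The deviance $\Lambda_d$ is twice the difference between the maxima of (1.2) at dimensions $p$ and $d$.

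## 2 Asymptotic properties with surplus dimensions

### 2.1 Assumptions and the envelope gain

In Sections 2 and 3 the distribution of $(Y,X)$ is fixed as $n\to\infty$. Write $\zeta=(\alpha,\beta)$.

**Assumption 1.** *The predictor $X$ is elliptical with mean zero and finite fourth moments. The weight $\widehat\tau>0$ converges in probability to*
$$\tau=\mathrm E(X^T\Sigma_t^{-1}X)^2/\{p(p+2)\}.$$

For normal predictors $\tau=1$, and in general the sample version of $\tau$ can be used. The zero mean is no restriction when the model has an intercept.

**Assumption 2.** *Near $\zeta_t$, $\log g$ is twice continuously differentiable in $\zeta$, with Hessian dominated by an integrable function. The score at $\zeta_t$ has conditional mean zero given $X$. Its covariance matrix $F$ is finite, positive definite and equal to minus the expected Hessian. For each $r>0$ there is $c_r>0$ such that, with probability tending to one,*
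$$\sup_{\|\zeta-\zeta_t\|\ge r}C_n(\zeta)\le C_n(\zeta_t)-c_rn.$$

These are the usual conditions for maximum likelihood. They cover linear, logistic and Poisson regression with normal predictors. Orthogonality of $\alpha$ and $\beta$ is not required.

The envelope is spanned by the nonzero projections of $\beta_t$ onto the eigenspaces of $\Sigma_t$. It therefore has an orthonormal basis $\Gamma=(\gamma_1,\dots,\gamma_u)$ with $\Sigma_t\gamma_i=\omega_i\gamma_i$, where the $\omega_i$ are distinct and $\eta_i=\gamma_i^T\beta_t\ne0$.

Let $\lambda_1,\dots,\lambda_q$ be the distinct eigenvalues of $\Sigma_t$ on the orthogonal complement, with multiplicities $m_j$ and orthonormal bases $\Gamma_j$. A $\lambda_j$ may equal an $\omega_i$. Put $\Gamma_0=(\Gamma_1,\dots,\Gamma_q)$ and $\Omega_0=\Gamma_0^T\Sigma_t\Gamma_0$.

Given $(Y,\Gamma^TX)$, the vector $\Omega_0^{-1/2}\Gamma_0^TX$ is spherically distributed. Hence $F$ is block diagonal between $(\alpha,\Gamma^T\beta)$ and $\Gamma_0^T\beta$, and the second block is $c\,\Omega_0$ for some $c>0$. Thus $V=\operatorname{avar}(\sqrt n\widehat\beta)$, the $\beta$ block of $F^{-1}$, satisfies

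$$V\Gamma_j=(c\lambda_j)^{-1}\Gamma_j. \tag{2.1}$$

Let $\varphi(x)=\prod_i(x-\omega_i)$ and $\varphi_i(x)=\prod_{l\ne i}(x-\omega_l)$. Define $s_j>0$ and $a_j$ by

$$s_j^2=\frac{\varphi(\lambda_j)^2}{c\lambda_j}+\tau\lambda_j\sum_{i=1}^u\omega_i\eta_i^2\varphi_i(\lambda_j)^2,\qquad a_j=\frac{\varphi(\lambda_j)}{c\lambda_js_j}. \tag{2.2}$$

The first expression is positive because the $\omega_i$ are distinct and the $\eta_i$ are nonzero.

### 2.2 The limit distribution

For a vector $z$, a symmetric matrix $G$ and a projection $P$, let

$$f(P;z,G)=\|Qz\|^2+\|QGP\|_F^2.$$

This vanishes exactly when the range of $P$ contains $z$ and reduces $G$. Let $\mathcal P_k$ be the set of families $(P_1,\dots,P_q)$, with $P_j$ a projection on $\mathbb R^{m_j}$, whose ranks sum to at most $k$. For $y=(z_j,G_j)_{j\le q}$ put

$$\Phi_k(y)=\min_{\mathcal P_k}\sum_{j=1}^qf(P_j;z_j,G_j). \tag{2.3}$$

Now take $z_j\sim N(0,I_{m_j})$ and GOE matrices $G_j$ of order $m_j$, all independent, and let $(P_j)$ attain (2.3). The vectors $P_jz_j$ are almost surely unique (Section B.1). Define

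$$\rho_j=\mathrm E\|Q_jz_j\|^2/m_j\in[0,1].$$

These numbers depend only on $k$ and $(m_1,\dots,m_q)$.

**Proposition 1.** *Under Assumptions 1 and 2, $\Delta=\sum_ja_j^2\Gamma_j\Gamma_j^T$. For $0\le k\le m$,*

$$\sqrt n(\widehat\beta_{u+k}-\beta_t)\ \to\ Z_k:=\xi+\sum_{j=1}^qa_j\Gamma_jP_jz_j,\qquad \Lambda_{u+k}\to\Phi_k(y)$$

*in distribution, where $\xi\sim N(0,V-\Delta)$ is independent of $y$. The limit $Z_k$ has mean zero, and*

$$\operatorname{avar}(\sqrt n\widehat\beta_{u+k})=V-\sum_{j=1}^q\rho_ja_j^2\Gamma_j\Gamma_j^T. \tag{2.4}$$

The case $k=0$ with normal predictors is the result of Cook and Zhang (2015). The comparison with the standard estimator extends from variance to convex losses.

**Corollary 1.** *Under the same assumptions, every convex $\psi:\mathbb R^p\to[0,\infty)$ satisfies*
$$\mathrm E\psi(Z_0)\le\mathrm E\psi(Z_k)\le\mathrm E\psi(Z_m),$$
*where $Z_m\sim N(0,V)$ is the limit for the standard estimator.*

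If every $m_j=1$, then (2.3) selects the $k$ largest of $m$ independent $\chi_1^2$ variables, and $1-\rho_j=O(k\log m/m)$. In a large block, however, the range of $P_j$ can tilt toward $z_j$ while nearly reducing $G_j$. This causes the loss seen in Section 1.2.

## 3 The sharp efficiency bound

### 3.1 The main result

Let $\rho(k,m)$ be the largest constant for which (1.3) holds in every regression that satisfies Assumptions 1 and 2 and has $p-u=m$.

**Theorem 1.** *The constant $\rho(k,m)$ has the following properties.*

1. *It is the minimum of $\rho_j$ over all partitions $m=m_1+\dots+m_q$ and all $j$. It is positive whenever $k<m$.*

2. *For each fixed $k\ge0$,*
$$\lim_{m\to\infty}\rho(k,m)=\frac1{(k+1)^2}.$$

3. *If Assumptions 1 and 2 hold and $\Omega_0$ is a multiple of the identity, then $\operatorname{avar}(\sqrt n\widehat\beta_{u+k})=V-\rho^\circ(k,m)\Delta$. Here $\rho^\circ(k,m)$ depends only on $k$ and $m$, and converges to $1/(k+1)^2$ as $m\to\infty$.*

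Since (1.3) is a matrix inequality, the guarantee applies to every linear combination of the coefficients. Part 3 shows that isotropic immaterial variation is asymptotically least favorable, whatever the response distribution and the material parameters.

### 3.2 An extremal problem for the semicircle law

Let $\sigma$ be the semicircle distribution, with density $(2\pi)^{-1}\sqrt{4-x^2}$ on $[-2,2]$. On the real space $L^2(\sigma)$, let $J$ be multiplication by $x$ and let $e$ be the constant function $1$. In a large block, the pair $m_j^{-1/2}(z_j,G_j)$ behaves like $(e,J)$.

**Proposition 2.** *Every finite-rank projection $P$ on $L^2(\sigma)$ satisfies*

$$\|Qe\|+\|QJP\|_*\ge1. \tag{3.1}$$

*If $\operatorname{rank}P\le k$, then*

$$f(P;e,J)\ge\frac1{k+1}+\Big(\|Qe\|-\frac1{k+1}\Big)^2. \tag{3.2}$$

*The infimum of $f(P;e,J)$ over projections of rank at most $k$ is $1/(k+1)$.*

The infimum governs the deviance. With isotropic $\Omega_0$ and large $m$, the limiting deviance is about $m/(k+1)$, whereas a parameter count suggests $m-k$. The squared term in (3.2) governs the estimator, since it forces $\|Qe\|^2$ to be close to $1/(k+1)^2$ at every near-minimizer.

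## 4 Generalized linear models with many predictors

Theorem 1 lets $n\to\infty$ first and $m\to\infty$ second. We now let them grow together.

**Assumption 3.** *The predictor is $N(0,\Sigma_t)$, and $\widehat\tau=1$. Up to a function of $y$, $\log g=y\vartheta-b(\vartheta)$ with $\vartheta=\alpha+\beta^TX$, where $b''$ is positive, bounded and Lipschitz on $\mathbb R$. The quantities $u$, $q$, $\alpha_t$, $\omega_i$, $\eta_i$ and $\lambda_j$ are fixed, while $p\to\infty$, $p/n\to0$ and $m_j/p\to\pi_j\ge0$.*

This covers logistic regression and normal linear regression with known error variance. Here $c=\mathrm Eb''(\alpha_t+\beta_t^TX)$, so $c$ and the $a_j$ do not depend on $n$. We measure the gain in squared error by

$$\mathcal G_k=\frac np\left\{\|\widehat\beta-\beta_t\|^2-\|\widehat\beta_{u+k}-\beta_t\|^2\right\}.$$

**Theorem 2.** *Under Assumption 3, $\mathcal G_0\to\sum_j\pi_ja_j^2$ in probability. For each fixed $k$,*

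$$\mathcal G_k\ge\frac{\mathcal G_0}{(k+1)^2}-o_p(1),\qquad \frac{\Lambda_{u+k}}p=\min\sum_{j=1}^q\frac{\pi_j}{k_j+1}+o_p(1),$$

*where the minimum is over nonnegative integers $k_j$ with sum $k$. If the minimizer is unique, then*

$$\mathcal G_k\to\sum_{j=1}^q\frac{\pi_ja_j^2}{(k_j+1)^2}$$

*in probability. In particular, the bound is attained when $q=1$. All conclusions remain true if $\Omega_0$ is perturbed by a symmetric matrix of norm $o(\sqrt{p/n})$.*

The last statement shows that exact ties among the eigenvalues are not essential. The worst case also occurs when their spread is small relative to sampling error.

## 5 Discussion

The efficiency guarantee for envelope regression survives overestimation of the dimension, and its worst-case strength for large $m$ is $1/(k+1)^2$. Formula (2.4) also shows that the variance from the true dimension can be far too small when even one surplus dimension is fitted.

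Our results concern global maximizers of (1.2) at a fixed number of surplus dimensions. They do not cover sequential algorithms or dimensions below $u$. The limits in Sections 2 and 3 are pointwise in the underlying distribution. Theorem 2 excludes Poisson regression and requires the immaterial spectrum to cluster at finitely many points. We have not proved that its bound holds for arbitrary spectra that vary with $n$.

# Supplement: Proofs and Technical Details

## A An expansion of the envelope estimator

In this section either Assumptions 1 and 2 hold, or Assumption 3 holds. We fix $k$, and put $d=u+k$ and $\epsilon=\sqrt{p/n}$. Constants $C$ do not depend on $n$, even when $p$ grows. In both settings the eigenvalues of $\Sigma_t$, $F$ and $V$ are bounded away from zero and infinity.

We use the following bound (Davidson and Szarek 2001, Theorem II.13). For $l\le n$, the singular values of an $n\times l$ standard normal matrix lie within $\sqrt l+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$.

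### A.1 The conditional likelihood

Let $U_n$ be the score of $C_n$ at $\zeta_t$, and let $\widehat h$ be the $\beta$ component of $F^{-1}U_n/n$. Define

$$D_n(\beta)=2\Big\{\sup C_n-\sup_\alpha C_n(\alpha,\beta)\Big\}.$$

**Lemma 1.** *The following statements hold.*

(a) $\|\widehat h\|+\|S-\Sigma_t\|=O_p(\epsilon)$.

(b) *If $D_n(\widetilde\beta)=O_p(p)$ for a random sequence $\widetilde\beta$, then $\|\widetilde\beta-\beta_t\|=O_p(\epsilon)$.*

(c) *For each $R$, uniformly over $\|h\|\le R\epsilon$,*
$$D_n(\beta_t+h)=n(h-\widehat h)^TV^{-1}(h-\widehat h)+o_p(p).$$

*Proof.* We have $\mathrm E\|U_n\|^2=n\operatorname{tr}F=O(np)$. The bound for $S$ follows from the central limit theorem when $p$ is fixed, and from the singular value bound otherwise. This gives (a).

Put $\ell_n(x)=C_n(\zeta_t+x)-C_n(\zeta_t)$. We claim that, for every positive deterministic sequence $r_n\to0$,

$$\sup_{\|x\|\le r_n}\left|\ell_n(x)-x^TU_n+\tfrac n2x^TFx\right|=o_p(nr_n^2). \tag{A.1}$$

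We also claim that there is $c_0>0$ such that, if in addition $r_n/\epsilon\to\infty$, then

$$\Pr\Big\{\sup_{\|x\|\ge r_n}\ell_n(x)\le-c_0nr_n^2\Big\}\to1. \tag{A.2}$$

Under Assumption 2, (A.1) follows from Taylor's theorem and the uniform law of large numbers for the Hessian. With probability tending to one, that Hessian is at most $-nF/2$ on a fixed small ball. There $\ell_n(x)\le x^TU_n-nx^TFx/4$. The separation condition handles the complement of the ball, giving (A.2).

Under Assumption 3, let $\widetilde X_i=(1,X_i^T)^T$ and $\vartheta_i=\zeta_t^T\widetilde X_i$. For $\|v\|\le1$,

$$\ell_n(r_nv)=r_nv^TU_n-r_n^2\sum_i\psi_i(v),$$

where

$$\psi_i(v)=r_n^{-2}\{b(\vartheta_i+r_nv^T\widetilde X_i)-b(\vartheta_i)-r_nb'(\vartheta_i)v^T\widetilde X_i\}.$$

Since $0\le\psi_i(v)\le C(v^T\widetilde X_i)^2$, these variables are uniformly subexponential. By Bernstein's inequality, a fixed deviation of their average from its mean has probability exponentially small in $n$, uniformly in $v$. The average is Lipschitz in $v$ with constant $C\|n^{-1}\sum_i\widetilde X_i\widetilde X_i^T\|=O_p(1)$, and its mean is Lipschitz with constant $C$.

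A net of the unit ball with fixed mesh has $e^{O(p)}$ points. Since $p=o(n)$, the average is therefore uniformly within $o_p(1)$ of its mean. Because $b''$ is Lipschitz, that mean is $v^TFv/2+O(r_n)$. This proves (A.1). The bound in (A.2) follows on the sphere $\|x\|=r_n$, and beyond it by concavity.

Since (A.2) holds for every such $r_n$, the set $\{x:\ell_n(x)\ge-Mp\}$ has radius $O_p(\epsilon)$ for each $M$. This gives (b). By (A.1), $\ell_n(0,h)=O_p(p)$ uniformly over $\|h\|\le R\epsilon$. So the suprema in $D_n(\beta_t+h)$ can be restricted to a ball of radius $O_p(\epsilon)$. Maximizing the quadratic in (A.1) gives (c). ∎

Parts (b) and (c) imply $\widehat\beta-\beta_t=\widehat h+o_p(\epsilon)$.

### A.2 Local coordinates

Write $(\beta,\Sigma)=(\beta_t,\Sigma_t)+\delta$ with $\delta=(h,H)$. We use two norms on each of the spaces of $\delta$ and of $y=(z_j,G_j)_j$:

$$\|\delta\|=\|h\|+\|H\|,\qquad \|\delta\|_I^2=h^TV^{-1}h+\frac1{2\tau}\operatorname{tr}(\Sigma_t^{-1}H\Sigma_t^{-1}H),$$

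$$\|y\|=\sum_j(\|z_j\|+\|G_j\|),\qquad \|y\|_I^2=\sum_j\left(\|z_j\|^2+\tfrac12\|G_j\|_F^2\right).$$

Define a linear map $L\delta=(z_j,G_j)_j$ by

$$z_j=s_j^{-1}\Gamma_j^T\Big\{\varphi(\lambda_j)h+\sum_i\eta_i\varphi_i(\lambda_j)H\gamma_i\Big\},\qquad G_j=\frac{\Gamma_j^TH\Gamma_j}{\sqrt\tau\lambda_j}. \tag{A.3}$$

By (2.1), its adjoint for the norms $\|\cdot\|_I$ is $L^*y=(h,H)$, where

$$h=\sum_ja_j\Gamma_jz_j, \tag{A.4}$$

$$H=\sum_j\sqrt\tau\lambda_j\Gamma_jG_j\Gamma_j^T+\sum_{i,j}\frac{\tau\lambda_j\omega_i\eta_i\varphi_i(\lambda_j)}{s_j}(\Gamma_jz_j\gamma_i^T+\gamma_iz_j^T\Gamma_j^T).$$

Substitution and (2.2) give $LL^*=I$. Both maps are bounded by $C$ for the norms $\|\cdot\|$.

**Lemma 2.** *There are $r_0>0$, not depending on $n$, and a map $\Psi(\delta)=(w_j,A_j)_j$ with the following properties for $\|\delta\|\le r_0$.*

(a) $\dim\mathcal E_\Sigma(\beta)=u+\sum_j\dim\mathcal E_{A_j}(w_j)$.

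(b) $\|\Psi(\delta)-L\delta\|\le C\|\delta\|^2$.

(c) *There is $\delta'$ with $\Psi(\delta')=L\delta$ and $\|\delta'-\delta\|\le C\|\delta\|^2$.*

*Proof.* Let $K=(\beta,\Sigma\beta,\dots,\Sigma^{u-1}\beta)$ and $\Pi=I-K(K^TK)^{-1}K^T$, with $\Pi=I$ if $u=0$. For small $\delta$, the matrix $K$ has rank $u$, and the nonzero eigenvalues of $\Pi\Sigma\Pi$ form disjoint clusters near the $\lambda_j$. Let $\Pi_j$ be their spectral projections, and define

$$\Gamma_j(\delta)=\Pi_j\Gamma_j(\Gamma_j^T\Pi_j\Gamma_j)^{-1/2},$$

$$w_j=\frac{\Gamma_j(\delta)^T\varphi(\Sigma)\beta}{s_j},\qquad A_j=\frac{\Gamma_j(\delta)^T(\Sigma-\lambda_jI)\Gamma_j(\delta)}{\sqrt\tau\lambda_j}.$$

If $u\ge1$, the columns of $\Pi\Sigma K$ span the same space as $\Pi\Sigma^u\beta=\Pi\varphi(\Sigma)\beta$. An orthogonal sum $\operatorname{span}(K)\oplus\mathcal N$ is therefore $\Sigma$-invariant exactly when $\mathcal N$ contains this vector and is invariant under $\Pi\Sigma\Pi$. Hence

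$$\mathcal E_\Sigma(\beta)=\operatorname{span}(K)\oplus\mathcal E_{\Pi\Sigma\Pi}(\Pi\varphi(\Sigma)\beta).$$

This is also true for $u=0$. The $\Pi_j$ are polynomials in $\Pi\Sigma\Pi$, so the last envelope splits over the clusters. This proves (a).

The map $\Psi$ is built from a fixed number of matrix products, inverses, inverse square roots and contour integrals of resolvents. For small $\|\delta\|$, the matrices being inverted have bounded inverses, and the contours are fixed circles around the $\lambda_j$. Thus the second derivative of $\Psi$ is bounded for $\|\cdot\|$ on a fixed ball, independently of the multiplicities.

We have $\varphi(\Sigma_t)\beta_t=0$ and $(\Sigma_t-\lambda_jI)\Gamma_j=0$. So $\Psi(0)=0$, and the derivative of $\Gamma_j(\delta)$ does not contribute to that of $\Psi$ at zero. Differentiating monomials shows that the derivative of $\Gamma_j^T\varphi(\Sigma)\gamma_i$ is $\Gamma_j^TH\gamma_i$ times the divided difference of $\varphi$ at $(\lambda_j,\omega_i)$. That divided difference is $\varphi_i(\lambda_j)$, including when $\lambda_j=\omega_i$. Hence the derivative of $\Psi$ at zero is $L$, which proves (b).

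For small $r_0$, the map $x\mapsto-(\Psi-L)(\delta+L^*x)$ is a contraction of the ball $\|x\|\le\|\delta\|$ into itself. Its fixed point has norm at most $C\|\delta\|^2$. Since $LL^*=I$, the point $\delta'=\delta+L^*x$ satisfies (c). ∎

### A.3 The expansion

Let $\widehat\delta=(\widehat h,S-\Sigma_t)$ and $y_n=\sqrt nL\widehat\delta=(z_{nj},G_{nj})_j$.

**Lemma 3.** *There is a random $\widehat P\in\mathcal P_k$ such that*

$$\Lambda_d=\Phi_k(y_n)+o_p(p),\qquad \sum_jf(\widehat P_j;z_{nj},G_{nj})=\Phi_k(y_n)+o_p(p),$$

$$\sqrt n(\widehat\beta_d-\beta_t)=\sqrt n\,\widehat h-\sum_ja_j\Gamma_j\widehat Q_jz_{nj}+o_p(\sqrt p).$$

*Proof.* For $P\in\mathcal P_k$ define

$$R_Py=(Q_jz_j,\ Q_jG_jP_j+P_jG_jQ_j)_j.$$

This is an orthogonal projection for $\|\cdot\|_I$, and $\|R_Py\|_I^2=\sum_jf(P_j;z_j,G_j)$. The ranks are bounded, so $\|R_Py\|_I\le C\|y\|$. By Lemma 2(a), for small $\delta$,

$$\dim\mathcal E_\Sigma(\beta)\le d\iff R_P\Psi(\delta)=0\text{ for some }P\in\mathcal P_k. \tag{A.5}$$

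*Step 1: the deviance.* For a $d$-dimensional subspace $E$, put $S_E=P_ESP_E+Q_ESQ_E$. Call $\delta=(\beta-\beta_t,S_E-\Sigma_t)$ with $\beta\in E$ a candidate. Maximizing (1.2) is equivalent to minimizing

$$\mathcal D(\delta)=D_n(\beta)+\frac n{\widehat\tau}\sum_i\{x_i-\log(1+x_i)\}$$

over candidates, where the $x_i$ are the eigenvalues of $S_E^{-1}(S-S_E)$. Indeed $\sum_ix_i=0$, and an orthonormal basis $B$ of $E$ satisfies

$$\det S_E/\det S=\det(B^TSB)\det(B^TS^{-1}B).$$

The minimum of $\mathcal D$ is $\Lambda_d$.

Both terms of $\mathcal D$ are nonnegative. At most $2d$ of the $x_i$ are nonzero, and the eigenvalues of $S_E$ lie between the extreme eigenvalues of $S$. Lemma 1 and expansion of the logarithm therefore give, for random candidates,

$$\mathcal D(\delta)=O_p(p)\ \Longrightarrow\ \|\delta\|=O_p(\epsilon)\ \Longrightarrow\ \mathcal D(\delta)=n\|\widehat\delta-\delta\|_I^2+o_p(p). \tag{A.6}$$

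*Step 2: an upper bound.* Let $P$ attain $\Phi_k(y_n)$, and put $\delta_1=\widehat\delta-L^*R_PL\widehat\delta$. Then $\|\delta_1\|=O_p(\epsilon)$ and $R_PL\delta_1=0$. Lemma 2(c) gives $\delta_2$ with $\Psi(\delta_2)=L\delta_1$ and $\|\delta_2-\delta_1\|=O_p(\epsilon^2)$.

By (A.5), the corresponding pair $(\beta_2,\Sigma_2)$ has envelope dimension at most $d$. Add eigenvectors of $\Sigma_2$ to obtain a $d$-dimensional reducing subspace $E$ that contains $\beta_2$. Let $\delta_3$ be the candidate determined by $\beta_2$ and $E$. Then

$$\widehat\delta-\delta_3=O_E(\widehat\delta-\delta_2),\qquad O_E(h,H):=(h,\ P_EHQ_E+Q_EHP_E).$$

The map $O_E$ is an orthogonal projection when $\Sigma_2$ replaces $\Sigma_t$ in the definition of $\|\cdot\|_I$. Its norm for $\|\cdot\|_I$ is therefore at most $1+O_p(\epsilon)$. Also $\|O_E\delta\|_I\le C\|\delta\|$, because $d$ is fixed. Hence

$$\|\widehat\delta-\delta_3\|_I\le\|R_PL\widehat\delta\|_I+O_p(\epsilon^2).$$

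In particular $\|\delta_3\|=O_p(\epsilon)$, and (A.6) gives

$$\Lambda_d\le\Phi_k(y_n)+o_p(p)=O_p(p). \tag{A.7}$$

*Step 3: a lower bound.* By (A.2), (A.7) and compactness of the set of subspaces, a minimizing candidate $\delta_*$ exists with probability tending to one. By (A.6), any such candidate has $\|\delta_*\|=O_p(\epsilon)$ and $\|\widehat\delta-\delta_*\|_I=O_p(\epsilon)$.

Let $\widehat P_j$ project onto the envelope of the $j$th pair in $\Psi(\delta_*)$. Lemma 2 gives $\widehat P\in\mathcal P_k$ and $\|R_{\widehat P}L\delta_*\|_I=O_p(\epsilon^2)$. Since $L^*R_{\widehat P}L$ is an orthogonal projection,

$$\|\widehat\delta-\delta_*\|_I^2=\|R_{\widehat P}L\widehat\delta\|_I^2+\|\widehat\delta-\delta_*-L^*R_{\widehat P}L\widehat\delta\|_I^2+O_p(\epsilon^3).$$

The first term on the right is at least $\Phi_k(y_n)/n$. By (A.6) and (A.7), the left side is at most $\Phi_k(y_n)/n+o_p(\epsilon^2)$. This proves the first two assertions and shows that the second term on the right is $o_p(\epsilon^2)$. The last assertion follows from (A.4). ∎

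## B Proofs

### B.1 Proposition 1 and Corollary 1

*Proof.* The function $\Phi_k$ is locally Lipschitz, so it is differentiable almost everywhere. If $P$ attains $\Phi_k(y)$, then $\|R_P\,\cdot\,\|_I^2$ lies above $\Phi_k$ and agrees with it at $y$. At points of differentiability, every minimizer therefore satisfies

$$\nabla_{z_j}\Phi_k(y)=2Q_jz_j. \tag{B.1}$$

Thus the $P_jz_j$ are almost surely unique.

By the central limit theorem, $\sqrt n\,\widehat\delta$ converges to a Gaussian pair $(h,H)$ with $h\sim N(0,V)$. Its two components are independent because the score has conditional mean zero given $X$. For $W=\Sigma_t^{-1/2}H\Sigma_t^{-1/2}$ and symmetric $A$ and $B$, the fourth moments of a spherical distribution give

$$\operatorname{cov}(\operatorname{tr}AW,\operatorname{tr}BW)=2\tau\operatorname{tr}(AB)+(\tau-1)\operatorname{tr}A\operatorname{tr}B.$$

It follows from (2.2) and (A.3) that the limits $z_j$ of $z_{nj}$ are independent standard normal vectors, with $\operatorname{cov}(h,z_j)=a_j\Gamma_j$. The traceless parts of the limits of $G_{nj}$ are those of independent GOE matrices, and are independent of $(h,z_1,\dots,z_q)$. Adding multiples of the identity to the $G_j$ does not change $f$, so we may take them to be GOE matrices. Consequently

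$$\xi=h-\sum_ja_j\Gamma_jz_j$$

is independent of $y$ and has covariance $V-\sum_ja_j^2\Gamma_j\Gamma_j^T$.

The set $\mathcal P_k$ is compact, so $(\sqrt n\,\widehat\delta,\widehat P)$ is tight. By Lemma 3, in any subsequential limit the projection component attains (2.3) almost surely. Uniqueness of the $P_jz_j$ and Lemma 3 now give the stated limits. Taking $k=0$ identifies $\Delta$.

For orthogonal matrices $O_j$, the transformation $(z_j,G_j)\mapsto(O_jz_j,O_jG_jO_j^T)$ preserves the law of $y$ and sends $P_jz_j$ to $O_jP_jz_j$. So $(P_jz_j)_j$ has the law of $(\|P_jz_j\|\Theta_j)_j$, where the $\Theta_j$ are independent uniform unit vectors, independent of $y$ and $\xi$. Since $\mathrm E\|P_jz_j\|^2=m_j(1-\rho_j)$, this gives the zero mean and (2.4).

Finally, the function

$$(r_1,\dots,r_q)\mapsto\mathrm E\psi\Big(\xi+\sum_ja_jr_j\Gamma_j\Theta_j\Big)$$

is convex and even in each coordinate. It is therefore nondecreasing in each $r_j\ge0$. Corollary 1 follows from $0\le\|P_jz_j\|\le\|z_j\|$. ∎

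### B.2 Proposition 2

Let $A_n$ be self-adjoint operators on separable real Hilbert spaces, and let $x_n$ be vectors in those spaces. Call $(x_n,A_n)$ a *semicircular sequence* if $\|A_n\|\le2+o(1)$ and the spectral measure $\mu_n$ of $A_n$ at $x_n$ converges weakly to $\sigma$. In particular $\|x_n\|\to1$.

**Lemma 4.** *For a semicircular sequence there are isometries $W_n$ into $L^2(\sigma)$ such that, uniformly over projections $P$ of rank at most $k$, the projections $P'=W_nPW_n^T$ satisfy*

$$f(P';e,J)=f(P;x_n,A_n)+o(1),\qquad \|Q'e\|=\|Qx_n\|+o(1).$$

*Proof.* Divide $[-2,2]$ into $M$ equal intervals $I_l$, and extend the outer two to half-lines. Each $L^2(I_l,\sigma)$ is infinite-dimensional. We can therefore embed in it the spectral subspace of $A_n$ for $I_l$, isometrically, so that the component of $x_n$ goes to a nonnegative constant function. The resulting isometry $W_n$ satisfies

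$$\|W_nA_n-JW_n\|\le4/M+o(1),$$

$$\|W_nx_n-e\|^2=\sum_l\{\mu_n(I_l)^{1/2}-\sigma(I_l)^{1/2}\}^2\to0.$$

Let $M\to\infty$ slowly enough that both quantities tend to zero. Since $Q'W_n=W_nQ$, we have $Q'e=W_nQx_n+o(1)$. Also $Q'JP'-W_nQA_nPW_n^T$ has norm $o(1)$ and rank at most $k$. Both bounds are uniform in $P$. ∎

*Proof of Proposition 2.* The cases $P=0$ and $k=0$ are immediate.

*The inequalities.* The orthonormal polynomials $e_0=e,e_1,\dots$ of $\sigma$ satisfy $xe_i=e_{i+1}+e_{i-1}$, with $e_{-1}=0$. Hence $J=T+T^T$, where $Te_i=e_{i+1}$. Here $T^TT=I$ and $TT^T=I-ee^T$.

Let $B:\mathbb R^r\to L^2(\sigma)$ be an isometry onto the range of $P$. Put $A=B^TTB$ and $v=B^Te$. Then

$$(QTB)^T(QTB)=I-A^TA,\qquad (QT^TB)^T(QT^TB)=I-AA^T-vv^T.$$

Denote the eigenvalues of these two matrices, in decreasing order, by $\nu_i$ and $\nu_i'$. Since $A$ is square, $I-AA^T$ also has eigenvalues $\nu_i$. Interlacing for a rank-one perturbation gives

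$$1\ge\nu_1\ge\nu_1'\ge\nu_2\ge\dots\ge\nu_r\ge\nu_r'\ge0.$$

The intervals $(\nu_i',\nu_i)$ are thus disjoint subsets of $[0,1]$. By comparing traces, their total length is $\|v\|^2=1-\|Qe\|^2$. Since $x^{-1/2}$ is decreasing,

$$\|QJP\|_*\ge\|QTB\|_*-\|QT^TB\|_*=\sum_i\int_{\nu_i'}^{\nu_i}\frac{dx}{2\sqrt x}\ge\int_{\|Qe\|^2}^1\frac{dx}{2\sqrt x}=1-\|Qe\|.$$

This is (3.1). If $r\le k$ and $x=\|Qe\|$, the Cauchy–Schwarz inequality for singular values gives

$$f(P;e,J)\ge x^2+\frac{(1-x)^2}k=\frac1{k+1}+\frac{k+1}k\Big(x-\frac1{k+1}\Big)^2,$$

which implies (3.2).

*Sharpness.* Take a Hilbert space with orthonormal basis $v_1,\dots,v_k$ and $w_i$, where $i$ runs over all integers $i\le k$. For $1\le i\le k+1$ put $\kappa_i=i/(k+1)$ and $c_i=(1-\kappa_i^2)^{1/2}$. Define $\bar e=c_1v_1+\kappa_1w_0$ and

$$\begin{aligned}
\bar Tv_i&=c_{i+1}v_{i+1}+\kappa_{i+1}w_i&&(1\le i<k),\\
\bar Tv_k&=w_k,\\
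\bar Tw_i&=-\kappa_iv_i+c_iw_{i-1}&&(1\le i\le k),\\
\bar Tw_i&=w_{i-1}&&(i\le0).
\end{aligned}$$

These images, together with $\bar e$, form an orthonormal basis: they are obtained from the original basis by rotating each plane $\operatorname{span}(v_i,w_{i-1})$, $1\le i\le k$. So $\bar T$ is an isometry with $\bar T^T\bar e=0$.

Put $\bar J=\bar T+\bar T^T$, so that $\|\bar J\|\le2$. The vectors $\bar T^i\bar e$ are orthonormal, and $\bar J$ acts on them as $J$ acts on the $e_i$. The spectral measure of $\bar J$ at $\bar e$ is therefore $\sigma$.

Let $P$ project onto $\operatorname{span}(v_1,\dots,v_k)$. Then

$$Q\bar e=\frac{w_0}{k+1},\qquad Q\bar Jv_i=(\kappa_{i+1}-\kappa_i)w_i=\frac{w_i}{k+1}\quad(1\le i\le k).$$

Thus $f(P;\bar e,\bar J)=1/(k+1)$. Lemma 4, applied to the constant sequence $(\bar e,\bar J)$, shows that the infimum for $(e,J)$ is at most $1/(k+1)$. ∎

### B.3 Theorem 1

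**Lemma 5.** *For a semicircular sequence and fixed $k$,*

$$\inf_{\operatorname{rank}P\le k}f(P;x_n,A_n)\to\frac1{k+1}.$$

*Moreover, uniformly over projections of rank at most $k$,*

$$\Big(\|Qx_n\|-\frac1{k+1}\Big)^2\le f(P;x_n,A_n)-\frac1{k+1}+o(1).$$

*Proof.* The inequality follows from Lemma 4 and (3.2). It also gives the lower bound for the infimum.

Polynomials are dense in $L^2(\sigma)$. So the infimum in Proposition 2 is approached by subspaces spanned by orthonormal polynomials $g_1,\dots,g_r$ with $r\le k$. For the span of the vectors $g_i(A_n)x_n$, the value of $f$ is a function of finitely many moments of $\mu_n$, continuous at the moments of $\sigma$. These moments converge, which gives the upper bound. ∎

By passing to subsequences, Lemma 5 holds in probability for pairs that are semicircular in probability.

For a GOE matrix $G$ of order $l\to\infty$, the empirical spectral distribution of $l^{-1/2}G$ converges to $\sigma$ and its norm converges to $2$, both in probability (Anderson, Guionnet and Zeitouni 2010, Chapter 2). If $z\sim N(0,I_l)$ is independent of $G$, the spectral measure at $l^{-1/2}z$ gives these eigenvalues independent $\chi_1^2/l$ weights. By Chebyshev's inequality, $l^{-1/2}(z,G)$ is semicircular in probability.

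*Proof of Theorem 1.* Formula (2.4) shows that (1.3) holds with the stated minimum. Every partition of $m$ occurs in a normal linear model with all $\lambda_j$ different from all $\omega_i$. In such a model every $a_j$ is nonzero, so no larger constant is possible.

Suppose that $k<m$ and $\rho_j=0$. By (B.1), $\nabla_{z_j}\Phi_k=0$ almost everywhere, so the locally Lipschitz function $\Phi_k$ does not depend on $z_j$. Choose $y$ with $z_j\ne0$ and

$$\sum_l\dim\mathcal E_{G_l}(z_l)=k+1.$$

Then $\Phi_k(y)>0$, whereas replacing $z_j$ by zero makes $\Phi_k$ vanish. This is a contradiction. There are finitely many partitions of $m$, so part 1 follows.

If $q=1$, Lemma 5 gives $\|Q_1z_1\|^2/m\to1/(k+1)^2$ in probability. These variables are bounded by $\|z_1\|^2/m$, so they are uniformly integrable. This proves part 3 and the upper bound in part 2.

For the lower bound we may assume $k\ge1$. Take any sequence of partitions with $m\to\infty$ and a distinguished block, labeled $1$. We must show that $\liminf\rho_1\ge1/(k+1)^2$. Write $k_l=\operatorname{rank}P_l$, and let $f_l(i)$ be the minimum of $f(\,\cdot\,;z_l,G_l)$ over ranks at most $i$. Each $P_l$ attains $f_l(k_l)$. By passing to subsequences, it suffices to treat two cases.

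*Case 1: $m_1\to\infty$.* Lemma 5, applied to each of the ranks $0,\dots,k$, gives

$$\frac{\|Q_1z_1\|^2}{m_1}=\frac1{(k_1+1)^2}+o_p(1)\ge\frac1{(k+1)^2}+o_p(1).$$

The left side is nonnegative, so the claim follows on taking expectations.

*Case 2: $m_1$ is constant.* Suppose that $P_1\ne0$. Replacing it by zero costs at most $\|z_1\|^2$ and frees at least one unit of rank. Optimality therefore requires

$$\|z_1\|^2\ge f_l(k_l)-f_l(k_l+1)\qquad\text{for all }l\ne1, \tag{B.2}$$

and on this event $\sum_{l\ne1}k_l\le k-1$.

If the largest multiplicity $m_l$ tends to infinity, Lemma 5 shows that the right side of (B.2) is at least $m_l[\{k(k+1)\}^{-1}-o_p(1)]$.

Otherwise we may assume that the multiplicities are bounded, so that $q\to\infty$. Projecting onto $\operatorname{span}(z_l)$ shows that

$$f_l(0)-f_l(1)\ge\|z_l\|^2-\|G_l\|^2.$$

The variables on the right are independent and unbounded above, and they have only finitely many distinct laws. Their $k$th largest value over $l\ne1$ therefore tends to infinity in probability. At least one of the corresponding $k$ blocks has $k_l=0$.

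In both situations (B.2) gives $\Pr(P_1\ne0)\to0$, because $\|z_1\|^2=O_p(1)$. Hence $\rho_1\to1$, which completes part 2. ∎

### B.4 Theorem 2

*Proof.* Let $N_j$ be the $n\times m_j$ matrix with rows $\lambda_j^{-1/2}X_l^T\Gamma_j$. Its entries are independent standard normal variables, independent of the material data $(Y_l,\Gamma^TX_l)_{l\le n}$. Define $t_j',t_j\in\mathbb R^n$, which depend only on the material data, by

$$t'_{jl}=\frac{Y_l-b'(\vartheta_l)}{c\sqrt{n\lambda_j}},\qquad t_{jl}=\frac1{s_j}\Big\{\varphi(\lambda_j)t'_{jl}+\sqrt{\lambda_j/n}\sum_i\eta_i\varphi_i(\lambda_j)\gamma_i^T(X_l-\bar X)\Big\}.$$

Then $\sqrt n\,\Gamma_j^T\widehat h=N_j^Tt_j'$ and $z_{nj}=N_j^Tt_j$. By the law of large numbers,

$$\|t_j'\|^2\to(c\lambda_j)^{-1},\qquad\|t_j\|^2\to1,\qquad t_j^Tt_j'\to a_j \tag{B.3}$$

in probability. Put $\xi_{nj}=N_j^T(t_j'-a_jt_j)$. Both $\|z_{nj}\|^2$ and $\|\xi_{nj}\|^2$ are $O_p(m_j)$. Lemmas 1 and 3 give

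$$\mathcal G_k=\frac1p\sum_j\left\{a_j^2\|\widehat Q_jz_{nj}\|^2+2a_j\xi_{nj}^T\widehat Q_jz_{nj}\right\}+o_p(1). \tag{B.4}$$

Blocks with $\pi_j=0$ contribute $o_p(1)$ to (B.4). For every rank bound, their minimal value of $f$ is at most $\|z_{nj}\|^2=o_p(p)$. In the next two steps we therefore take $\pi_j>0$.

*Step 1: the semicircle limit.* Let $t\in\mathbb R^n$ depend only on the material data, with $\|t\|\to1$ in probability. We claim that $m_j^{-1/2}(N_j^Tt,G_{nj})$ is semicircular in probability.

Condition on the material data, and let $\mathcal T$ be a two-dimensional subspace of $\mathbb R^n$ that contains $t$ and the vector of ones. In spectral norm,

$$m_j^{-1/2}G_{nj}=(nm_j)^{-1/2}\{N_j^TQ_{\mathcal T}N_j-(n-2)I\}+O_p(\sqrt{m_j/n}).$$

The leading term is a centered Wishart matrix, independent of $N_j^Tt$. Since $m_j\to\infty$ and $m_j/n\to0$, its empirical spectral distribution converges to $\sigma$ (Bai and Yin 1988). Its norm is at most $2+o_p(1)$ by the singular value bound in Section A. The argument with $\chi_1^2$ weights in Section B.3 applies, and the remainder does not affect limiting moments. This proves the claim.

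Let $\widehat k_j=\operatorname{rank}\widehat P_j$. By Lemma 3, $\widehat P_j$ minimizes its own term, over ranks at most $\widehat k_j$, to within $o_p(p)$. Lemma 5 then gives

$$\frac{f(\widehat P_j;z_{nj},G_{nj})}p=\frac{\pi_j}{\widehat k_j+1}+o_p(1),\qquad\frac{\|\widehat Q_jz_{nj}\|^2}p=\frac{\pi_j}{(\widehat k_j+1)^2}+o_p(1). \tag{B.5}$$

*Step 2: the cross term.* Fix $x\in\mathbb R$. By (B.3), $\|t_j+x(t_j'-a_jt_j)\|$ converges in probability to a constant $v\ge1$. Step 1 and Lemma 5 give

$$f(\widehat P_j;z_{nj}+x\xi_{nj},G_{nj})\ge f\Big(\widehat P_j;\frac{z_{nj}+x\xi_{nj}}v,G_{nj}\Big)\ge\frac{m_j}{\widehat k_j+1}-o_p(p).$$

Subtracting the first relation in (B.5) yields

$$2x\,\xi_{nj}^T\widehat Q_jz_{nj}\ge-x^2\|\xi_{nj}\|^2-o_p(p).$$

Taking $x$ arbitrarily small and of either sign shows that $\xi_{nj}^T\widehat Q_jz_{nj}=o_p(p)$.

*Step 3: conclusion.* From (B.4) and (B.5),

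$$\mathcal G_k=\sum_j\frac{\pi_ja_j^2}{(\widehat k_j+1)^2}+o_p(1).$$

Taking $k=0$ gives the limit of $\mathcal G_0$, and $\widehat k_j\le k$ gives the lower bound.

Lemma 5 also shows that $\Phi_k(y_n)/p$ converges in probability to the stated minimum. Allowing $\sum_jk_j<k$ adds no minimizers, because some $\pi_j$ is positive. Lemma 3 gives the same limit for $\Lambda_{u+k}/p$. If the minimizer is unique, Lemma 3 and (B.5) force $(\widehat k_j)$ to equal it with probability tending to one. This gives the limit of $\mathcal G_k$.

*Step 4: perturbations.* Suppose that $\Omega_0$ is replaced by $\Omega_0'$, where $\|\Omega_0'-\Omega_0\|=o(\epsilon)$. The new data can be represented as $(Y_l,MX_l)$, with

$$M=\Gamma\Gamma^T+\Gamma_0(\Omega_0')^{1/2}\Omega_0^{-1/2}\Gamma_0^T.$$

Here $M^T\beta_t=\beta_t$ and $\|M-I\|=o(\epsilon)$. The function $D_n(\beta_t+h)$ becomes $D_n(\beta_t+M^Th)$, and $S$ changes by $o_p(\epsilon)$ in norm.

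Lemma 1 therefore still holds with the unperturbed $\Sigma_t$, $V$ and $\widehat h$, and so does Lemma 3. The point $y_n$ changes by $o_p(\sqrt p)$ in the norm $\|\cdot\|$. Each $f(P_j;z_{nj},G_{nj})$ then changes by $o_p(p)$, uniformly over ranks at most $k$, as does each summand in (B.4). Steps 1–3 give the same conclusions. ∎
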